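\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,geometry,hyperref}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{corollary}[theorem]{\textsc{Corollary}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\theoremstyle{definition}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\Bb}{\mathbb B}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\clf}{\mathcal F}
\newcommand{\cld}{\mathcal D}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Mm}{\mathsf M}
\newcommand{\Tt}{\mathsf T}
\newcommand{\nrm}[1]{\Vert #1\Vert}

\begin{document}

\begin{center}
{\large\bfseries Stochastic Approximation at the Diffusive Scale:}\\[2mm]
{\large\bfseries How Much Geometry Does It\^o's Theorem Need?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
At the diffusive scale, stochastic approximation with Gaussian noise is the Euler scheme of a stochastic differential equation. We ask on which separable Banach spaces this equation is well posed. The coefficients are bounded, the drift is Lipschitz, the Brownian motion is finite dimensional, and uniqueness is among solutions that satisfy a one-step moment bound.

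If the noise coefficient has a bounded Lipschitz derivative, the equation is well posed and the recursion converges on \emph{every} separable Banach space. On $C[0,1]$ no H\"older condition of lower order on the derivative suffices: there may be no solution at all. For Lipschitz coefficients, It\^o's theorem holds on a UMD space if and only if $\sum_n \Tt_{2^n}^{-2}=\infty$, where $\Tt_n$ is the type~2 constant for $n$ vectors. It fails on $L^p$ for $1\le p<2$. For $\sqrt2\le p\le 2$, the smoothness needed on $L^p$ is exactly $2/p$.
\end{abstract}

\section{Introduction}

Let $\Bb$ be a separable real Banach space, and suppose that a map $G:\Bb\to\Bb$ can be evaluated only with an error. The method of Robbins and Monro \cite{RM} is the recursion
\begin{equation}\label{SA}
X_{n+1}=X_n-\beta_n\bigl(G(X_n)+H_{n+1}\bigr),
\end{equation}
in which $H_{n+1}$ is the error. Convergence theorems for \eqref{SA} often require a smooth norm; see \cite[Theorem 3]{KR1}. Karandikar and Rao \cite{KR2} showed that this can be avoided. They assume that $G$ satisfies a contraction condition and that the errors are scalar multiples of a tight sequence of independent centred vectors. Under conditions on the moments, multipliers and steps, they obtain convergence to the zero of $G$ whatever the geometry of $\Bb$.

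That result belongs with the law of large numbers, since the errors average out. We study the next scale, at which they do not. Take a constant step $\beta$ and
$H_{n+1}=-\beta^{-1/2}\sum_{i=1}^d\sigma_i(X_n)g^i_{n+1}$, where $\sigma_i:\Bb\to\Bb$ and the $g^i_n$ are independent standard normal variables. Then \eqref{SA} is the Euler scheme for
\begin{equation}\label{SDE}
dX_t=-G(X_t)\,dt+\textstyle\sum_{i=1}^d\sigma_i(X_t)\,dW^i_t,\qquad X_0=x_0 .
\end{equation}
If each $\sigma_i(x)$ is a scalar multiple of a fixed vector, the noise stays in a finite dimensional subspace, and It\^o's argument \cite{Ito} for Lipschitz coefficients applies. When the direction of the noise depends on the state, is \eqref{SDE} still well posed without geometric constraints?

It\^o's argument extends to spaces of martingale type~2 \cite{Nei,Brz}. In other spaces a bounded function need not have a stochastic integral \cite{Yor}, and Lipschitz maps need not preserve stochastic integrability \cite{NV}. The theory in UMD spaces \cite{NVW2} therefore uses a stronger, randomized Lipschitz condition. These facts show that It\^o's \emph{proof} breaks down. We know of no earlier example showing that his \emph{theorem} does. At the other extreme, rough path theory \cite{Lyons} needs no geometry, but asks for more than two derivatives of $\sigma$.

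We show how smoothness of $\sigma$ is traded against geometry of $\Bb$. The coefficients are bounded, $G$ is Lipschitz, and uniqueness refers to the class \eqref{reg} below. A Lipschitz derivative is enough on every separable space, and on $C[0,1]$ no smaller H\"older exponent is. For merely Lipschitz $\sigma$ we give a sufficient and a necessary series test, and the two coincide on UMD spaces. In between, $2/p$ derivatives suffice on $L^p$ for $1\le p\le2$. We prove that this is sharp when $p\ge\sqrt2$.

Several ideas in the proofs come from elsewhere. Replacing a vector sum by fixed vectors times scalar martingales is the device of \cite{KR2}. Martingale type is applied scale by scale as in L\^e's stochastic sewing lemma \cite{Le}. The UMD case of Lemma~\ref{multi} is a form of the Besov embedding of \cite{KNVW}. Arguments of Osgood type at critical regularity appear, for rough equations in finite dimensions, in \cite{Davie,FV}. Our example without solutions leaves the space $c_0$ in the manner of Dieudonn\'e's example for ordinary differential equations \cite{Die}.

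\section{Main Results}

Throughout, $W$ is a $d$-dimensional Brownian motion for a filtration $(\clf_t)$ satisfying the usual conditions. We write $\nrm{Y}_2=(\E\nrm Y^2)^{1/2}$ and $\sigma(x)w=\sum_iw^i\sigma_i(x)$. The letter $g$, with indices, denotes independent standard normal variables.

Let $\Lip^1$ be the class of bounded Lipschitz maps. For $1<\gamma\le2$, let $\Lip^\gamma$ be the class of bounded Fr\'echet differentiable maps whose derivative is bounded and H\"older of order $\gamma-1$. These classes decrease as $\gamma$ increases.

A \emph{solution} of \eqref{SDE} is a continuous adapted $\Bb$-valued process such that, for every $f\in\Bb^*$,
\[
f(X_t)=f(x_0)-\int_0^tf(G(X_s))\,ds+\sum_i\int_0^tf(\sigma_i(X_s))\,dW^i_s .
\]
Only scalar integrals occur here. A solution is \emph{regular} if, for some $\kappa>0$ and $C<\infty$,
\begin{equation}\label{reg}
\nrm{X_t-X_s-\sigma(X_s)(W_t-W_s)}_2\le C(t-s)^{1/2+\kappa},\qquad 0\le t-s\le1 .
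\end{equation}
We say that $\Bb$ has \emph{property $I(\gamma)$} if \eqref{SDE} has exactly one regular solution for all $d$, all $x_0\in\Bb$, all $G\in\Lip^1$ and all $\sigma_i\in\Lip^\gamma$. Thus $I(1)$ is It\^o's theorem.

The recursion with step $\beta\in(0,1]$ is interpolated by $X^\beta_0=x_0$ and
\[
X^\beta_t=X^\beta_{n\beta}-(t-n\beta)G(X^\beta_{n\beta})+\sigma(X^\beta_{n\beta})(W_t-W_{n\beta}),\qquad n\beta\le t\le(n+1)\beta .
\]
Let $\Tt_n$ and $\Mm_n$ be the least constants such that
\[
\textstyle\nrm{\sum_{i=1}^ng_ix_i}_2^2\le \Tt_n^2\sum_{i=1}^n\nrm{x_i}^2,\qquad
\nrm{\sum_{i=1}^nY_i}_2^2\le \Mm_n^2\sum_{i=1}^n\nrm{Y_i}_2^2
\]
for all $x_i\in\Bb$ and all $\Bb$-valued martingale differences $Y_i$. Both sequences are nondecreasing, and $1\le\Tt_n\le\Mm_n\le\sqrt n$. The space is UMD if changing the signs of martingale differences changes the $L^2$ norm of their sum by a bounded factor. Inserting random signs then shows that $\Mm_n\le C\Tt_n$. The space has type $p$ if $\nrm{\sum g_ix_i}_2^p\le C\sum\nrm{x_i}^p$ for all finite families.

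\begin{theorem}\label{pos}
Let $G\in\Lip^1$ and $\sigma_1,\dots,\sigma_d\in\Lip^\gamma$. Assume one of the following.
\begin{itemize}
\item[$(H1)$] $\gamma=2$, and $\Bb$ is any separable Banach space.
\item[$(H2)$] $1<\gamma<2$, and either $\Mm_n=O(n^\theta)$ for some $\theta<(\gamma-1)/2$, or $\Bb$ is a UMD space of type $2/\gamma$.
\item[$(H3)$] $\gamma=1$ and $\sum_n\Mm_{2^n}^{-2}=\infty$.
\end{itemize}
Then \eqref{SDE} has exactly one regular solution $X$, and for every $T<\infty$
\begin{equation}\label{conv}
\lim_{\beta\to0}\E\sup_{t\le T}\nrm{X^\beta_t-X_t}^2=0 .
\end{equation}
\end{theorem}

\begin{theorem}\label{neg}
In each of the following cases there is an equation \eqref{SDE}, with $d=3$, constant $G,\sigma_1,\sigma_2$, and $\sigma_3\in\Lip^\gamma$, that behaves as stated.
\begin{itemize}
\item[$(a)$] $\Bb$ contains an isomorphic copy of $c_0$ and $1\le\gamma<2$. There is no solution, regular or not, on any interval $[0,T]$ with $T>0$.
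\item[$(b)$] $\gamma=1$ and $\sum_n\Tt_{2^n}^{-2}<\infty$. There are two regular solutions with different laws.
\item[$(c)$] $\Bb$ contains a complemented copy of $\ell^p$, where $1\le p<2$, and $1\le\gamma<\min(2/p,\sqrt2)$. There are two regular solutions with different laws.
\end{itemize}
\end{theorem}

Recall that $C[0,1]$ contains $c_0$ and that $L^p[0,1]$ contains a complemented copy of $\ell^p$. For $1<p\le2$, both $\ell^p$ and $L^p[0,1]$ are UMD spaces of type $p$. The two theorems therefore give:

\begin{corollary}
\begin{itemize}
\item[$(i)$] A separable UMD space has $I(1)$ if and only if $\sum_n\Tt_{2^n}^{-2}=\infty$.
\item[$(ii)$] Every separable Banach space has $I(2)$, and $C[0,1]$ has $I(\gamma)$ for no $\gamma<2$.
\item[$(iii)$] The spaces $\ell^p$ and $L^p[0,1]$ fail $I(1)$ for $1\le p<2$. For $\sqrt2\le p\le2$ they have $I(\gamma)$ if and only if $\gamma\ge2/p$.
\end{itemize}
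\end{corollary}

\begin{remark}
Martingale type 2 means $\sup_n\Mm_n<\infty$, and $(H3)$ is strictly weaker. For $j\ge2$ let $n_j=2^{j^2}$, and define $p_j\in[4/3,2)$ by $n_j^{1/p_j-1/2}=j$. The $\ell^2$-sum of the $n_j$-dimensional $\ell^{p_j}$ spaces is UMD, and its constant $\Tt_{2^n}$ is comparable to $\sup_jj^{\min(1,n/j^2)}$, hence to $\sqrt n$. So this space has $I(1)$ although it is not of type 2.
\end{remark}

\begin{remark}
By Pisier's theorems \cite{Pis}, a space with an equivalent $q$-uniformly smooth norm has $\Mm_n=O(n^{1/q-1/2})$, and every superreflexive space has such a norm for some $q>1$. It then has $I(\gamma)$ for all $\gamma>2/q$.
\end{remark}

\begin{remark}
Three points are left open. For $L^p$ with $1\le p<\sqrt2$ we only locate the critical exponent in $[\sqrt2,2/p]$. Outside the UMD class there is a gap between $(H3)$ and $(b)$. Finally, every solution is regular when $\Bb$ has martingale type 2, but in other spaces we do not exclude further solutions that violate \eqref{reg}.
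\end{remark}

The proof of Theorem~\ref{pos} rests on two estimates for Riemann sums, to which we turn first.

\section{Sums over dyadic intervals}

In this section and the next, the assumptions of Theorem~\ref{pos} are in force. Fix $\tau\in(\frac12,1]$ and put $h_n=\tau2^{-n}$ for $n\ge0$. Every step $\beta\le1$ equals $h_N$ for some $\tau$ and $N$. Constants never depend on $\tau$, on the step, or on $x_0$.

The intervals $[ih_n,(i+1)h_n]$, $i\ge0$, are called dyadic of level $n$. Those contained in $J$ form the set $\cld_n(J)$. For $I=[s,t]$ we write $I^-=s$ and $|I|=t-s$, and $I',I''$ are the left and right halves of $I$. For any process $Y$ we put $Y_I=Y_t-Y_s$.

An interval of length at most 1 with end points in $h_n\Z$ is a union of non-overlapping dyadic intervals of levels at most $n$, with at most two from each level. We refer to the use of this fact as \emph{chaining}.

Grouping martingale differences into blocks shows that $\Mm_{mn}\le\Mm_m\Mm_n$. Under $(H3)$ we have $\Mm_{2^n}\le2^{n/4}$ for at least one $n\ge1$, and hence
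\begin{equation}\label{Msmall}
\Mm_{2^n}\le C2^{n/4}\qquad\text{for all }n.
\end{equation}

\begin{lemma}\label{multi}
Assume $(H1)$ or $(H2)$ and put $p=2/\gamma$. Let $J$ be dyadic of level $j\le n$. For $j\le k\le n$ and $I\in\cld_k(J)$, let $y_I$ be an $\clf_{I^-}$-measurable $\Bb^d$-valued variable with $\nrm{y_I}_2\le b_k$. Then
\[
\Bigl\Vert\sum_{k=j}^n\sum_{I\in\cld_k(J)}y_IW_I\Bigr\Vert_2^p\le C\sum_{k=j}^n2^{k-j}h_k^{p/2}b_k^p .
\]
\end{lemma}

\begin{proof}
We may take $d=1$. Put $c_k=2^{(k-j)/p}h_k^{1/2}b_k$, so that the sum on the right is $\sum c_k^p$. The terms of level $k$ are $2^{k-j}$ martingale differences, and their sum has $L^2$ norm at most
\[
\Mm_{2^{k-j}}\,2^{(k-j)/2}h_k^{1/2}b_k=\Mm_{2^{k-j}}\,2^{-(k-j)(\gamma-1)/2}\,c_k .
\]
Under $(H1)$ the factor before $c_k$ is at most 1, and $p=1$. Under the first alternative of $(H2)$ it decays geometrically in $k-j$. In both cases the triangle inequality finishes the proof.

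Let $\Bb$ be UMD of type $p$. We use the decoupling inequality \cite{Gar}, \cite[Lemma 3.4]{NVW1}: for an adapted step process $Y$ in a UMD space, $\nrm{\int Y\,dW}_2\le C\nrm{\int Y\,d\widetilde W}_2$, where $\widetilde W$ is a Brownian motion independent of $(Y,W)$. So we may replace $W$ by $\widetilde W$. The Haar expansion on $J$ gives
\[
\widetilde W_I=|I||J|^{-1/2}g_0+\textstyle\sum_{K}\pm|I||K|^{-1/2}g_K,
\]
where $K$ runs over the dyadic intervals with $I\subsetneq K\subseteq J$. In $\sum y_I\widetilde W_I$, the coefficient of $g_K$ for $K$ of level $k$ therefore has $L^2$ norm at most $h_k^{1/2}\sum_{i\ge k}b_i$. The same bound with $k=j$ holds for $g_0$. Apply the type inequality conditionally on the $y_I$, and then Minkowski's inequality in $L^{2/p}$. This gives
\[
\Bigl\Vert\sum y_I\widetilde W_I\Bigr\Vert_2^p\le C\sum_k2^{k-j}h_k^{p/2}\Bigl(\sum_{i\ge k}b_i\Bigr)^p
=C\sum_k\Bigl(\sum_{i\ge k}2^{-(i-k)(1/p-1/2)}c_i\Bigr)^p .
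\]
Since $p<2$, the last expression is at most $C\sum c_k^p$, by Young's convolution inequality.
\end{proof}

For an adapted process $X$ and dyadic intervals $I,J$, define
\[
R_I=X_I-\sigma(X_{I^-})W_I,\qquad
S_n(J)=\sum_{I\in\cld_n(J)}\bigl(\sigma(X_{I^-})W_I-G(X_{I^-})|I|\bigr).
\]
The next lemma uses no geometry when $\gamma>1$.

\begin{lemma}\label{refine}
For each $\epsilon\in(0,\frac14]$ there are $\eta\in(0,\frac14]$ and $C<\infty$ with the following property. Let $X$ be adapted and let $J$ be dyadic of level $j\le n$. Suppose that $\nrm{R_I}_2\le|I|^{1/2+\epsilon}$ for all dyadic $I\subset J$ of levels $j+1,\dots,n+1$. Then
\[
\nrm{S_{n+1}(J)-S_n(J)}_2\le C|J|\,2^{-\eta(n-j)} .
\]
\end{lemma}

\begin{proof}
Put $h=h_n$, and note that $h\le2^{-(n-j)}$. Since $\sigma$ is bounded, chaining gives $\nrm{X_t-X_s}_2\le C|t-s|^{1/2}$ for $s,t\in J\cap h_{n+1}\Z$. We have
\[
S_{n+1}(J)-S_n(J)=\sum_{I\in\cld_n(J)}\bigl(\sigma(X)_{I'}W_{I''}-G(X)_{I'}|I''|\bigr).
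\]
The terms with $G$ contribute at most $C|J|h^{1/2}$. The others are $2^{n-j}$ martingale differences of $L^2$ norm at most $Ch$. Under $(H3)$, by \eqref{Msmall}, their sum has norm at most $C|J|2^{-(n-j)/4}$, and we are done.

Let $\alpha=\gamma-1>0$. The maps $A_{il}(x)=\sigma_i'(x)\sigma_l(x)$ are bounded and H\"older of order $\alpha$. Compare the value of $\sigma_i(X)$ at the midpoint of $I$ with $\sigma_i(X_{I^-}+\sigma(X_{I^-})W_{I'})$, and apply Taylor's formula to the latter. We obtain
\[
\sigma_i(X)_{I'}=\textstyle\sum_lA_{il}(X_{I^-})W^l_{I'}+\rho_{i,I},\qquad
\nrm{\rho_{i,I}}\le C\bigl(\nrm{R_{I'}}+|W_{I'}|^\gamma\bigr).
\]
As $W_{I''}$ is independent of $\rho_{i,I}$, the triangle inequality shows that these remainders contribute at most $C|J|(h^\epsilon+h^{\alpha/2})$.

It remains to bound $\sum_IA_{il}(X_{I^-})W^l_{I'}W^i_{I''}$. Let $k=\lfloor(j+n)/2\rfloor$. For $I\subseteq K\in\cld_k(J)$, replace $A_{il}(X_{I^-})$ by $A_{il}(X_{K^-})$. The total error is at most $C|J|h_k^{\alpha/2}$. The sum over $I\subseteq K$ is now a single bounded vector times a sum of $2^{n-k}$ orthogonal scalar variables, so its norm is at most $C2^{(n-k)/2}h$. Summing over $K$ gives $C|J|2^{-(n-k)/2}$. Since $h_k\le2^{-(k-j)}$, the lemma holds with $\eta=\min(\epsilon,\alpha/4)$.
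\end{proof}

\section{Proof of Theorem \ref{pos}}

We first show that fine recursions and regular solutions nearly satisfy every coarser recursion. We then bound from below the time needed for the distance between two such processes to double.

\textbf{Step 1: A priori bounds.}\\
Let $X=X^\beta$ with $\beta=h_N$. Then $X_J=S_N(J)$ for every $J$ of level $j\le N$. Suppose that $\nrm{R_I}_2\le|I|^{3/4}$ for all $I$ of levels $j+1,\dots,N$; for $j=N$ this is no condition. Summing Lemma~\ref{refine} gives
\begin{equation}\label{cons}
\nrm{X_J-S_n(J)}_2\le C|J|\,2^{-\eta(n-j)},\qquad j\le n\le N .
\end{equation}
The case $n=j$ yields
\begin{equation}\label{Rbound}
\nrm{R_J}_2\le C_0|J| .
\end{equation}
Choose $j_0$ with $C_02^{-j_0/4}\le1$, and assume from now on that $N\ge j_0$. By downward induction on $j$, \eqref{cons} and \eqref{Rbound} hold for $j_0\le j\le N$. Chaining, with the obvious bound inside a single step, gives
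\begin{equation}\label{hold}
\nrm{X_t-X_s}_2\le C|t-s|^{1/2},\qquad|t-s|\le1 .
\end{equation}
This bound is uniform in the starting point. Restarting the recursion at $s\in\beta\Z$, we get
\begin{equation}\label{chold}
\E\bigl[\nrm{X_t-X_s}^2\mid\clf_s\bigr]\le C(t-s),\qquad0\le t-s\le1 .
\end{equation}

Now let $X$ be a regular solution. Then \eqref{hold} follows from \eqref{reg}. Also Lemma~\ref{refine} applies, with $\epsilon=\min(\kappa/2,1/4)$, to all $J$ of sufficiently high level. Hence $S_n(J)$ converges in $L^2$ as $n\to\infty$. The limit is $X_J$, because $f(S_n(J))\to f(X_J)$ in $L^2$ for each $f\in\Bb^*$ and $\Bb$ is separable. Thus \eqref{cons} holds for all $j_0\le j\le n$, with $j_0,\eta,C$ depending on the constants in \eqref{reg}.

\textbf{Step 2: The difference of two processes.}\\
Let $X=X^{h_N}$. Let $\bar X$ be either $X^{h_{N'}}$ with $N'\ge N$, or a fixed regular solution. Take $j_0$ and $\eta$ valid for both, and put
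\[
\Delta_t=X_t-\bar X_t,\qquad Z_t=\sigma(X_t)-\sigma(\bar X_t),\qquad u(t)=\sup_{s\le t}\nrm{\Delta_s}_2 .
\]
Fix $n\le N$ and a dyadic interval $J_0$ of level between $j_0$ and $n$. Let
\[
U=2^{-\eta n}+\max\{\nrm{\Delta_s}_2:s\in J_0\cap h_n\Z\}<\infty .
\]
Let $J\subseteq J_0$ have level $j\le n$. Apply \eqref{cons} to both processes. Since $G$ is Lipschitz and $|J|^{1/2}2^{\eta j}\le1$, we get
\begin{equation}\label{diff}
\Delta_J=\sum_{I\in\cld_n(J)}Z_{I^-}W_I+e_J,\qquad\nrm{e_J}_2\le CU|J|^{1/2}.
\end{equation}
Put $\mu_n=c/n$ under $(H1)$ or $(H2)$, and $\mu_n=c\,\Mm_{2^n}^{-2}$ under $(H3)$. In all cases $\mu_n$ is nonincreasing and $\sum\mu_n=\infty$. We claim that, if $c>0$ is small enough and $|J_0|\le2\mu_n$, then
\begin{equation}\label{claim}
\nrm{\Delta_s-\Delta_{J_0^-}}_2\le U/2\qquad\text{for all }s\in J_0\cap h_n\Z .
\end{equation}

\textbf{Step 3: Proof of \eqref{claim}.}\\
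Under $(H3)$, chaining in \eqref{diff} writes $\Delta_s-\Delta_{J_0^-}$ as a sum of at most $2^n$ martingale differences $Z_{I^-}W_I$, plus an error of norm at most $CU|J_0|^{1/2}$. As $\nrm{Z_{I^-}}_2\le CU$, the left side of \eqref{claim} is at most $C\Mm_{2^n}U|J_0|^{1/2}$. This proves the claim in that case.

Assume $(H1)$ or $(H2)$, and put $p=2/\gamma$ and $\alpha=\gamma-1$. From
\[
\sigma(x)-\sigma(x-y)=\int_0^1\sigma'(x-ry)\,y\,dr
\]
we obtain
\[
\nrm{Z_t-Z_s}\le C\nrm{\Delta_t-\Delta_s}+C\nrm{\Delta_s}\,\nrm{X_t-X_s}^\alpha .
\]
By \eqref{chold} and Jensen's inequality, every dyadic $I\subseteq J_0$ of level at most $n$ satisfies
\begin{equation}\label{Zinc}
\nrm{Z_I}_2\le C\nrm{\Delta_I}_2+CU|I|^{\alpha/2}.
\end{equation}
The sum in \eqref{diff} telescopes over the levels:
\[
\sum_{I\in\cld_n(J)}Z_{I^-}W_I=Z_{J^-}W_J+\sum_{k=j}^{n-1}\sum_{I\in\cld_k(J)}Z_{I'}W_{I''} .
\]
Here $Z_{I'}$ is known at the left end of $I''$, so Lemma~\ref{multi} applies. Let
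$q_k=U^{-p}\max\{\nrm{\Delta_I}_2^p:I\in\cld_k(J_0)\}$. Since $(1+\alpha)p=2$, we have $2^{k-j}h_k^{p/2}h_k^{\alpha p/2}=h_j$. Thus \eqref{diff}, \eqref{Zinc} and Lemma~\ref{multi} give
\begin{equation}\label{qrec}
q_j\le C_1\Bigl(h_j^{p/2}+nh_j+h_j\sum_{k=j+1}^nh_k^{p/2-1}q_k\Bigr).
\end{equation}
Let $C_2=2C_1(1+C_1)$, and take $c$ so small that $6C_1|J_0|^{1/2}\le1$. We show by downward induction on $j$ that
\[
q_j\le C_1h_j^{p/2}+C_2nh_j .
\]
If this holds at the levels $j+1,\dots,n$, then, as $p\ge1$, the sum in \eqref{qrec} is at most $C_1n+3C_2nh_j^{1/2}$. The coefficient of $nh_j$ in \eqref{qrec} is then at most $C_1(1+C_1)+C_2/2=C_2$, as required.

By chaining, the left side of \eqref{claim} is at most $CU\bigl(|J_0|^{1/2}+(n|J_0|)^{1/p}\bigr)$. This proves the claim for small $c$.

\textbf{Step 4: The doubling times are not summable.}\\
From \eqref{claim} we get $U\le2\nrm{\Delta_{J_0^-}}_2+2\cdot2^{-\eta n}$. Using \eqref{hold} between grid points,
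\[
\sup_{s\in J_0}\nrm{\Delta_s}_2\le2\nrm{\Delta_{J_0^-}}_2+C2^{-\eta n}.
\]
Decrease $c$ if necessary. There is then an $n_0$ such that, for $n\ge n_0$, the dyadic length in $[\mu_n,2\mu_n)$ has level between $j_0$ and $n$; under $(H3)$ this uses \eqref{Msmall}. Two consecutive intervals of this length cover $[t,t+\mu_n]$. Hence
\begin{equation}\label{double}
u(t+\mu_n)\le4u(t)+C_32^{-\eta n},\qquad t\ge0,\quad n_0\le n\le N .
\end{equation}
Choose an integer $a$ with $2^{\eta a}\ge5$. By \eqref{double},
\[
u(t)\le C_32^{-\eta n}\quad\text{implies}\quad u(t+\mu_n)\le C_32^{-\eta(n-a)} .
\]
Fix $n_1\ge n_0$. Start from $u(0)=0$ and use this implication with $n=N,N-a,N-2a,\dots$, as long as $n\ge n_1$. Since $\mu_n$ is nonincreasing, we obtain
\[
u\Bigl(a^{-1}\sum_{n=n_1+a}^N\mu_n\Bigr)\le C_32^{-\eta(n_1-a)} .
\]
The argument of $u$ tends to infinity with $N$, and $n_1$ is arbitrary. So for each $T$ we have $u(T)\to0$ as $N\to\infty$, uniformly in $\tau$ and $N'$.

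\textbf{Step 5: Conclusion.}\\
Take $\tau=1$ and $\bar X=X^{h_{N'}}$. The process $\Delta$ is a continuous martingale plus a drift whose total variation on $[0,T]$ has $L^2$ norm at most $CT(u(T)+h_N^{1/2})$. By Step 4 and Doob's inequality, $X^{2^{-N}}$ is Cauchy in $L^2(\Omega;C([0,T];\Bb))$ for every $T$. Let $X$ be the limit. The scalar integrals converge, so $X$ is a solution. It satisfies \eqref{hold} and \eqref{Rbound}; by \eqref{hold}, the latter extends to the levels below $j_0$ with a larger constant.

Let $s<t\le s+1$ be dyadic rationals, and chain $[s,t]$ into intervals $I$. Then
\[
X_t-X_s-\sigma(X_s)(W_t-W_s)=\textstyle\sum_IR_I+\sum_I\bigl(\sigma(X_{I^-})-\sigma(X_s)\bigr)W_I .
\]
The $L^2$ norm of the right side is at most $C\sum|I|+C(t-s)^{1/2}\sum|I|^{1/2}\le C(t-s)$. By continuity, $X$ is regular, with $\kappa=\frac12$.

Step 4, applied to any regular solution $\bar X$, shows that $\bar X_t=\lim_NX_t^{2^{-N}}=X_t$ almost surely for each $t$. This is uniqueness. Finally, Step 4 with this solution and arbitrary $\tau$, followed by Doob's inequality, gives \eqref{conv}. \qed

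\section{Proof of Theorem \ref{neg}}

The examples are built from a noise coefficient of size $\delta^\gamma$ whose direction changes whenever $V=(W^1,W^2)$ moves by $\delta$. It is switched on by a displacement of size $\delta$. If the directions cancel poorly, it produces a larger displacement in a short time, and this switches on the next such coefficient. We begin with the estimate for one stage.

Fix a smooth $\phi:\R\to[0,1]$, supported in $(0,1)$ and equal to 1 on $[\frac14,\frac34]$. For an integer $m\ge1$ and $z\in\{0,\dots,m-1\}^2$, let $\psi^m_z$ be the $m\Z^2$-periodic function on $\R^2$ that equals $\phi(w_1-z_1)\phi(w_2-z_2)$ on $[0,m]^2$. For fixed $m$ these functions have disjoint supports. Their derivatives are bounded independently of $m$ and $z$.

\begin{lemma}\label{amp}
There is an absolute constant $c_*>0$ such that, for each $\epsilon\in(0,1)$, the following holds for all small enough $\delta>0$. Let $1\le m\le\delta^{\epsilon-1}$, $\lambda\ge\delta^\epsilon$ and $t_*\ge0$, and put
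\[
\xi_z=\int\phi\bigl((t-t_*)/\lambda\bigr)\,\psi^m_z(V_t/\delta)\,dW^3_t .
\]
Let $|\cdot|$ be a continuous seminorm on a separable Banach space. Let $e_z$ be vectors with $|e_z|\le1$ and $a=m^{-1}\E|\sum_zg_ze_z|>0$. Then, for every $\clf_{t_*}$-measurable vector $Y$,
\[
\P\Bigl(\bigl|Y+\textstyle\sum_z\xi_ze_z\bigr|<c_*a\sqrt\lambda\Bigr)\le\delta+(c_*a)^{-2}.
\]
\end{lemma}

\begin{proof}
Given $\clf_{t_*}$ and the path $V$, the $\xi_z$ are independent centred normal variables. Their variances $v_z$ satisfy $\sum v_z\le\lambda$. We first show that, for an absolute $c_*>0$,
\begin{equation}\label{occ}
\P\bigl(\min_zv_z<4c_*^2\lambda/m^2\bigr)\le\delta .
\end{equation}
Put $L=m\delta\le\delta^\epsilon$, and view $V$ on the torus of side $L$. Its transition density is comparable to $L^{-2}$ at times in $[L^2,2L^2]$, and is at most $C/t$ at times $t\le L^2$. The function $\psi_z^m(\cdot/\delta)$ equals 1 on a square $Q_z$ of area $\delta^2/4$.

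The middle half of $[t_*,t_*+\lambda]$ contains $\nu=\lfloor\lambda/(4L^2)\rfloor$ consecutive blocks of length $2L^2$. For small $\delta$ we have $\nu\ge\lambda/(8L^2)\ge\delta^{-\epsilon}/8$. Let $\zeta_i$ be the time spent in $Q_z$ during the second half of block $i$, so that $v_z\ge\sum_i\zeta_i$. Write $\E_i$ for expectation given the past at the start of that block. The density bounds and the Markov property give
\[
c_1\delta^2\le\E_i\zeta_i\le C\delta^2,\qquad
\E_i\zeta_i^2\le C\delta^2\int_0^{L^2}\min(1,C\delta^2/t)\,dt\le C\delta^4\log(1/\delta).
\]
Take $r=c_2/(\delta^2\log(1/\delta))$ with $c_2$ a small absolute constant. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\E_ie^{-r\zeta_i}\le e^{-rc_1\delta^2/2}$. Hence
\[
\P\bigl(v_z\le c_1\nu\delta^2/4\bigr)\le\exp\Bigl(-\frac{c_1c_2\,\nu}{4\log(1/\delta)}\Bigr).
\]
We have $\nu\delta^2\ge\lambda/(8m^2)$, and there are at most $\delta^{-2}$ values of $z$. This proves \eqref{occ} for small $\delta$.

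Condition on $\clf_{t_*}$ and $V$, outside the event in \eqref{occ}. By symmetry and convexity, the mean of $|Y+\sum\xi_ze_z|$ is at least that of $|\sum\xi_ze_z|$. By the contraction principle, the latter is at least $ma\min_z\sqrt{v_z}\ge2c_*a\sqrt\lambda$. As a function of the standard normal variables $\xi_z/\sqrt{v_z}$, the quantity $|Y+\sum\xi_ze_z|$ is Lipschitz with constant $(\sum v_z)^{1/2}\le\sqrt\lambda$. Its variance is therefore at most $\lambda$, by the Gaussian Poincar\'e inequality. Chebyshev's inequality completes the proof.
\end{proof}

An example on a complemented subspace gives one on $\Bb$, by composing the coefficients with the projection. In a separable space every copy of $c_0$ is complemented, by Sobczyk's theorem. So we may assume that $\Bb=\R\oplus\R^2\oplus\Bb_0$, where $\Bb_0=c_0$ in case $(a)$ and $\Bb_0=\ell^p$ in case $(c)$. In case $(b)$ we have $\Tt_n(\Bb)\le C\Tt_n(\Bb_0)$, so $\Bb_0$ inherits the hypothesis.

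Take $x_0=0$. Choose the constants $G,\sigma_1,\sigma_2$ so that the first two components of a solution are $t$ and $V_t$. The coefficient $\sigma_3$ will take its values in $\Bb_0$. Thus a solution has the form $X_t=(t,V_t,Y_t)$, where
\begin{equation}\label{red}
dY_t=\sigma_3(t,V_t,Y_t)\,dW^3_t,\qquad Y_0=0 .
\end{equation}

\textbf{Step 1: Choice of directions and times.}\\
Let $\delta_k=2^{-k}$ and $m_k=\lfloor\delta_k^{\epsilon-1}\rfloor$. In each case we choose $\epsilon\in(0,1)$, a norm $|\cdot|$, and $m_k^2$ vectors $e_{k,z}$ for each large $k$, so that $a_k=m_k^{-1}\E|\sum_zg_ze_{k,z}|$ satisfies
\begin{equation}\label{summ}
\textstyle\sum_k(\delta_k^{\gamma-1}a_k)^{-2}<\infty .
\end{equation}

In case $(a)$, take distinct coordinate vectors of $\ell^1$, with the $\ell^1$ norm, and $\epsilon<2-\gamma$. Then $a_k=\sqrt{2/\pi}\,m_k$, and \eqref{summ} holds.

In case $(b)$, take the norm of $\Bb_0$ and $\epsilon=\frac12$. Let $n=2^{k-3}$, so that $2n\le m_k^2\le8n$. Choose $x_1,\dots,x_n\in\Bb_0$ with $\sum\nrm{x_i}^2=n$ and $\nrm{\sum g_ix_i}_2\ge\frac12\Tt_n(\Bb_0)\sqrt n$. Replace each nonzero $x_i$ by $n_i=\lceil\nrm{x_i}^2\rceil$ copies of $x_i/\sqrt{n_i}$. This gives at most $2n$ vectors in the unit ball, and leaves the law of the Gaussian sum unchanged. Complete the family with zeros. The first and second moments of the norm of a Gaussian vector are comparable, so $a_k\ge c\,\Tt_{2^{k-3}}(\Bb_0)$. Hence \eqref{summ} holds.

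In case $(c)$, put $s=\max(p,\gamma)$. The hypothesis says that $s\gamma<2$. Take distinct coordinate vectors of $\ell^p$, and let $|\cdot|$ be the $\ell^s$ norm. By H\"older's inequality, $a_k\ge\sqrt{2/\pi}\,m_k^{2/s-1}$. So \eqref{summ} holds once $\epsilon$ is so small that $(1-\epsilon)(2/s-1)>\gamma-1$.

In all cases put
\[
\lambda_k=16(c_*\delta_k^{\gamma-1}a_k)^{-2}+\delta_k^\epsilon,\qquad t_k=\textstyle\sum_{i>k}\lambda_i,\qquad I_k=[t_k,t_{k-1}].
\]
We use only $k\ge k_0$, with $k_0$ so large that Lemma~\ref{amp} applies. The interval $I_k$ has length $\lambda_k$ and is followed by $I_{k-1}$, and $t_k\downarrow0$. We record that
\begin{equation}\label{gain}
\delta_k^\gamma\,c_*a_k\sqrt{\lambda_k}\ge2\delta_{k-1},\qquad\textstyle\sum_k(\delta_k+a_k^{-2}+\lambda_k)<\infty .
\end{equation}
Write
\[
\Psi_{k,z}(t,w)=\phi\bigl((t-t_k)/\lambda_k\bigr)\,\psi_z^{m_k}(w/\delta_k).
\]

\textbf{Step 2: The coefficient in cases $(b)$ and $(c)$.}\\
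Here $|\cdot|\le\nrm\cdot$ on $\Bb_0$, and there is a real function $\chi\in\Lip^\gamma$ on $\Bb_0$ with $\chi(0)=0$ and $\chi(y)=1$ for $|y|\ge1$. For $\gamma=1$ take $\chi(y)=\min(1,|y|)$. For $\gamma>1$ we are in case $(c)$. The function $|y|^s$ has a derivative that is H\"older of order $s-1\ge\gamma-1$ on $\ell^s$, and hence on $\ell^p$. We compose it with a smooth function that vanishes at 0 and equals 1 on $[1,\infty)$.

Define
\[
\sigma_3=\sum_{k\ge k_0}\sigma^{(k)},\qquad
\sigma^{(k)}(t,w,y)=\delta_k^\gamma\,\chi(y/\delta_k)\sum_z\Psi_{k,z}(t,w)\,e_{k,z}.
\]
Since $\lambda_k\ge\delta_k$ and the $\Psi_{k,z}$ have disjoint supports, we can write $\sigma^{(k)}(x)=\delta_k^\gamma F_k(x/\delta_k)$ with $F_k$ bounded in $\Lip^\gamma$. Thus $\sigma^{(k)}$ is bounded by $C\delta_k^\gamma$ and has Lipschitz constant at most $C\delta_k^{\gamma-1}$. When $\gamma>1$, its derivative has H\"older constant at most $C$, and the series of derivatives converges uniformly. The supports of the $\sigma^{(k)}$ are disjoint, so a comparison of two points involves at most two terms. Hence $\sigma_3\in\Lip^\gamma$.

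Clearly $Y\equiv0$ solves \eqref{red}, and the corresponding $X$ is regular.

\textbf{Step 3: A second solution.}\\
The vectors $e_{k,z}$ span a space $E_k$ of dimension at most $m_k^2$. By John's theorem and the It\^o isometry, an adapted $E_k$-valued integrand satisfies
\begin{equation}\label{john}
\textstyle\nrm{\int H\,dW^3}_2\le m_k\bigl(\int\nrm{H_t}_2^2\,dt\bigr)^{1/2}.
\end{equation}
As $m_k\delta_k^\gamma\le\delta_k^\epsilon$, Doob's inequality shows that the series
\[
\widehat Y_t=\sum_{k\ge k_0}\delta_k^\gamma\sum_ze_{k,z}\int_0^t\Psi_{k,z}(r,V_r)\,dW^3_r
\]
converges uniformly almost surely. This is the process obtained when every factor $\chi$ is replaced by 1.

Apply Lemma~\ref{amp} on $I_k$, with $Y=\delta_k^{-\gamma}\widehat Y_{t_k}$. By \eqref{gain},
\[
\P\bigl(|\widehat Y_{t_{k-1}}|<2\delta_{k-1}\bigr)\le\delta_k+(c_*a_k)^{-2}.
\]
Next, condition on $\clf_{t_k}$, and take a linear functional $f$ dominated by $|\cdot|$ with $f(\widehat Y_{t_k})=|\widehat Y_{t_k}|$. On $I_k$, the scalar martingale $f(\widehat Y)$ has quadratic variation at most $\delta_k^{2\gamma}\lambda_k$. The maximal inequality gives
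\[
\P\Bigl(\min_{t\in I_k}|\widehat Y_t|<|\widehat Y_{t_k}|-\delta_k\Bigr)\le\lambda_k .
\]
By \eqref{gain} and the Borel--Cantelli lemma, the events
\[
A_K=\{|\widehat Y_t|\ge\delta_k\text{ for all }t\in I_k\text{ and all }k>K\}\in\clf_{t_K}
\]
increase to an event of probability one.

For $t\ge t_K$, the Lipschitz coefficient $\sigma_3$ takes its values in a finite dimensional space. It\^o's argument therefore gives existence from time $t_K$ on, and uniqueness up to any stopping time. Let $Y^K$ equal $\widehat Y$ on $[0,t_K]$ and solve the equation in \eqref{red} afterwards.

On $A_K$, all the active factors $\chi(\widehat Y_t/\delta_k)$ equal 1 until time $t_K$. Uniqueness then gives $Y^{K'}=Y^K$ on $A_K$, for every $K'>K$. So $Y=\lim_KY^K$ exists, and is continuous and adapted. It satisfies the equation on each $[t_K,\infty)$, and by continuity on $[0,\infty)$. Almost surely $Y_t\ne0$ for all small $t>0$, so its law differs from that of the zero solution.

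It remains to check that $X=(t,V,Y)$ is regular. We have $Y_t=\sum_k\int_0^t\sigma^{(k)}(X)\,dW^3$, so \eqref{john} gives \eqref{hold}. Use \eqref{john} again, together with the two bounds on $\sigma^{(k)}$ from Step 2. On an interval of length $r\le1$, the left side of \eqref{reg} is then at most
\[
Cr+Cr^{1/2}\sum_km_k\delta_k^{\gamma-1}\min(\delta_k,r^{1/2})
\le Cr+Cr^{1/2+\epsilon/4}\sum_k\delta_k^{\epsilon/2}.
\]
Here we used $\min(\delta,r^{1/2})\le\delta^{1-\epsilon/2}r^{\epsilon/4}$. This proves $(b)$ and $(c)$.

\textbf{Step 4: Case $(a)$.}\\
Here the switches will be single coordinates. For each $K\ge k_0$, form a finite tree whose root has level $K$. A vertex $j$ of level $k\ge k_0$ has one child $(j,\omega)$, of level $k-1$, for each choice of signs $\omega=(\omega_z)\in\{-1,1\}^{m_k^2}$. Let $\Gamma$ be the disjoint union of these trees, and identify $\Bb_0$ with $c_0(\Gamma)$.

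We change the initial value in \eqref{red}. The root of tree $K$ starts at $\delta_K$, and all other coordinates start at 0. This is an element of $c_0(\Gamma)$.

Let $\chi:\R\to[0,1]$ be smooth, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. The root coordinates of $\sigma_3$ are zero. For $j$ of level $k$, its coordinate $(j,\omega)$ is
\[
\delta_k^\gamma\,\chi(y_j/\delta_k)\sum_z\omega_z\Psi_{k,z}(t,w).
\]
As in Step 2, these functions are uniformly bounded in $\Lip^\gamma$. So $\sigma_3$ is a $\Lip^\gamma$ map into $\ell^\infty(\Gamma)$. Its values have finite support: a given $t$ activates at most one level $k$, and only finitely many coordinates of $y\in c_0(\Gamma)$ exceed $\delta_k/2$. Hence $\sigma_3$ is a $\Lip^\gamma$ map into $\Bb_0$.

Put $\xi_{k,z}=\int\Psi_{k,z}(t,V_t)\,dW^3_t$. By Lemma~\ref{amp}, \eqref{gain} and the Borel--Cantelli lemma, almost surely there is a $k_1\ge k_0$ such that
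\begin{equation}\label{l1}
\delta_k^\gamma\textstyle\sum_z|\xi_{k,z}|\ge\delta_{k-1}\qquad\text{for all }k>k_1 .
\end{equation}
Suppose that a solution exists on $[0,T]$. We argue along a fixed path, and increase $k_1$ so that $t_{k_1}\le T$. A coordinate of level $k$ is constant from time $t_k$ on. Let $k>k_1$, and suppose that a coordinate $j$ of level $k$ is at least $\delta_k$ at time $t_k$. Then its factor $\chi$ equals 1 throughout $I_k$, and its child $(j,\omega)$ ends at
\[
\delta_k^\gamma\textstyle\sum_z\omega_z\xi_{k,z}.
\]
By \eqref{l1}, this is at least $\delta_{k-1}$ for some $\omega$.

Starting from the root, we find in every tree $K\ge k_1$ a coordinate of $Y_T$ that is at least $\delta_{k_1}$. Thus $Y_T\notin c_0(\Gamma)$. This contradiction proves $(a)$. \qed

\end{document}
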